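\documentclass[12pt,leqno]{amsart}
\usepackage{a4,latexsym,amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Maximum Principle with nonnegativity constraints]
{Maximum Principle without Slater Condition for Linear-Convex Boundary
Control of Positive Systems with Nonnegative States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
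We prove necessary and sufficient optimality conditions for linear-convex
boundary control problems in separable Hilbert spaces, with finite or
infinite horizon, when a component of the state must be a nonnegative $L^2$
function. The constraint set may have empty interior, and no Slater condition
is imposed. We assume instead that the semigroup and the boundary control
preserve the constraint, and that the distributed control has a pointwise
cost satisfying a halving inequality. The state cost has a monotone part,
which satisfies a similar inequality and may have infinite slope, and an
optional continuous part, which requires growth, coercivity and discount
conditions. The constraint enters the co-state through a nonnegative,
possibly infinite, supersolution of the adjoint equation. The co-states of an
optimal pair determine the directional derivatives of the value function.
Faggian's Maximum Principle is recovered when no component is constrained.
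For optimal investment with nonnegative vintage capital we obtain a closed
formula for the co-state, provided machines have finite lifetime and their
price is an $H^1$ function of age vanishing at the maximal age.
\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K27, 49K20, 49N15, 91B62.
\end{small}

\section{Introduction}

We study optimality conditions for linear boundary control systems whose
state includes a stock that cannot become negative. The system is
\begin{equation}\label{state}
\begin{cases}
y'(\tau)=Ay(\tau)+B_0u_0(\tau)+u_1(\tau),&\tau\in[0,T),\\
y(0)=x,
\end{cases}
\end{equation}
with $0<T\le+\infty$, in a Hilbert space $H=X\oplus L^2(\Omega)$. Here $A$
generates a strongly continuous semigroup, the boundary control $u_0$ acts
through a possibly unbounded operator $B_0$, and the distributed control
$u_1$ takes values in $L^2(\Omega)$. The state is subject to
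\begin{equation}\label{constraint}
y(\tau)\in K:=X\oplus L^2_+(\Omega),\qquad\tau\in[0,T),
\end{equation}
and the cost to be minimized is
\begin{equation}\label{cost}
J(x,u)=\int_0^Te^{-\lambda\tau}\Big[g_0(y)-R(\ip\alpha y)+h_0(u_0)
+\int_\Omega c(s,u_1)\,ds\Big]d\tau .
\end{equation}
The functions $g_0$, $-R$, $h_0$ and $c(s,\cdot)$ are convex and need not be
differentiable, and $R$ is nondecreasing. Control constraints are expressed
by infinite values of $h_0$ and $c$. Formally, the dual system is
\begin{equation}\label{dual}
\pi'=(\lambda-A^*)\pi-g_0'(y)+R'(\ip\alpha y)\alpha+\nu,
\qquad\nu\ge0,\quad\ip\nu y=0,
\end{equation}
and the transversality condition is
\begin{equation}\label{tc}
\lim_{\tau\uparrow T}e^{-\lambda\tau}\ip{\pi(\tau)}{y(\tau)}=0.
\end{equation}

In the absence of \eqref{constraint}, Faggian \cite{Fa} proved a necessary
and sufficient Maximum Principle and identified the co-state with the
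gradient of the value function. In that result the state cost has a Lipschitz
gradient on an extended state space, the control cost is coercive, and
$\lambda>2\omega$, where $\omega\ge0$ bounds the growth rate of the semigroup.
The theory was completed by Faggian, Gozzi and Kort
\cite[Theorems 4.5 and 4.6]{FGK}. Their investment model includes the
requirement that capital be nonnegative, but this requirement is left out of
the optimality conditions and has to be checked afterwards
\cite[Remarks 2.1 and 3.1]{FGK}. When the check fails, those conditions do not
describe the solution. The obstacle is that $L^2_+(\Omega)$ has empty interior
in infinite dimension, so the usual multiplier rules do not produce $\nu$.

Our hypotheses (Assumptions \ref{ass}) involve neither the initial state nor
the optimal pair. The semigroup and the boundary controls of finite cost must
preserve $K$. The functions $c$ and $R$ must satisfy a halving inequality,
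which is automatic when $c(\cdot,0)$ is integrable and $R(0)$ is finite. If
$g_0\ne0$, we ask that $g_0$ be continuous with growth of order $r$, that the
control cost be coercive of order $p\ge\max\{2,r\}$, and that
$\lambda>r\omega$. Under these hypotheses we obtain the following results.
\begin{itemize}
\item For every $x\in K$, an admissible pair with finite cost is optimal if
and only if it satisfies the maximum condition together with a weak form of
\eqref{dual}--\eqref{tc} (Theorem \ref{main}). There need not exist any
strictly positive admissible trajectory. The theorem of \cite{Fa}, in
separable spaces, is contained in the case $\Omega=\emptyset$.
\item At any initial state admitting an optimal pair, the co-states determine
the directional derivatives and the subdifferential of the value function
(Theorem \ref{sens}).
\item A co-state can be infinite only where all admissible trajectories
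vanish. If $X=\{0\}$, $\lambda>\omega$, and the slopes of $R$ and $c$ at zero
are suitably bounded, it can be chosen with values in $H$
(Proposition \ref{size}).
\end{itemize}
Remark \ref{sharp} shows that neither the sign condition on the boundary
control nor the halving inequality for $c$ can be omitted. General convex
state constraints are not treated.

Section \ref{example} describes the application to vintage capital. For a
finite lifetime, and an $H^1$ price of machines that vanishes at the maximal
age, the constraint has a simple effect on the co-state: wherever the stock is
exhausted, the marginal revenue is replaced by the user cost of capital
(Theorem \ref{vintage}).

\subsection{Bibliographical notes}
The investment model is due to Barucci and Gozzi \cite{BG1,BG2}. Dynamic
Programming for it is developed in \cite{FaGo} and, with state constraints and
finite horizon, in \cite{Fa4}. The survey \cite{FFFG} discusses the role of
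state constraints in this and related economic models. For positive
semigroups on Banach lattices, Calvia, Federico and Gozzi \cite{CFG} relax the
cone to a half-space and give conditions under which the relaxed optimum stays
in the cone. Our interest is in problems where the constraint is active.

Maximum principles with \emph{state constraints} in infinite dimension can be
found in Barbu and Precupanu \cite{BP}, Casas \cite{Ca}, Fattorini \cite{Fat},
and Li and Yong \cite{LY}. They rest on interiority or finite codimension
hypotheses, with a qualification condition to ensure normality. For
\emph{age-structured systems}, Goetz, Hritonenko and Yatsenko \cite{GHY} and
Hritonenko and Yatsenko \cite{HY} analyze particular models with state
constraints, and Osmolovskii and Veliov \cite{OV} treat mixed constraints.
Skritek and Veliov \cite{SV} obtain an explicit adjoint function on an
infinite horizon. We know of no earlier necessary and sufficient Maximum
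Principle for \eqref{state}--\eqref{cost} with a general positive semigroup
and without a Slater condition.

Three ideas in the proof come from other fields. Enlarging the dual variables
to a class closed under almost everywhere convergence, and obtaining
compactness from convex combinations, is the method of Kramkov and
Schachermayer \cite{KS} in utility maximization; monotone shadow prices for a
nonnegative wealth constraint appear in He and Pag\`es \cite{HP}.
Lemma \ref{trace} adapts two classical tools of potential theory, the
approximation of excessive functions by potentials and the energy functional
(see \cite{Ge}). Deriving a transversality condition by contracting the
optimal path toward zero is an argument found in Kamihigashi \cite{Ka}.

\section{Preliminaries}\label{prel}

Let $(\Omega,ds)$ be a $\sigma$-finite measure space such that
$L:=L^2(\Omega)$ is separable, and let $L_+$ be its positive cone. Let $X$ and
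$U_0$ be separable real Hilbert spaces, and put
\[
H=X\oplus L,\qquad K=X\oplus L_+,\qquad U=U_0\oplus L .
\]
Any of $X$, $L$, $U_0$ may be $\{0\}$. Pointwise values of an element of $H$
always refer to its $L$-component. In particular $\ip\eta y\in[0,+\infty]$ is
defined for $y\in K$ and measurable $\eta:\Omega\to[0,+\infty]$, with the
convention $0\cdot\infty=0$.

We fix $\lambda>0$ and $T\in(0,+\infty]$. The spaces $L^p_\lambda$ are the
Lebesgue spaces on $(0,T)$ for the measure $e^{-\lambda t}dt$, and $p'$ is the
exponent conjugate to $p$. The set $E=(0,T)\times\Omega$ carries the measure
$e^{-\lambda t}dt\,ds$. Integrability on $(0,T)$ and on $E$ refers to these
measures. A function belongs to $L^2_{loc}$ if it is square integrable on
every bounded subinterval of $(0,T)$, and to $L^2_c$ if in addition its
support is bounded. We write
\[
\iip\phi\psi_\sigma^\tau=\int_\sigma^\tau e^{-\lambda t}
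\ip{\phi(t)}{\psi(t)}\,dt,\qquad\iip\phi\psi=\iip\phi\psi_0^T .
\]

For a convex function $\varphi$ of one real variable we allow infinite
subgradients. Thus $\beta\in\partial\varphi(v)$ means that $\varphi(v)$ is
finite and $\varphi(w)\ge\varphi(v)+\beta(w-v)$ for all real $w$, or
equivalently that $\varphi'_-(v)\le\beta\le\varphi'_+(v)$. For concave
functions the inequalities are reversed. The letter $C$ denotes positive
constants.

\begin{ass}\label{ass}\
\begin{enumerate}
\item[1.] $A$ generates a strongly continuous semigroup on $H$, with
$\|e^{tA}\|\le Ce^{\omega t}$ for some $\omega\ge0$, and $e^{tA}K\subset K$
for all $t\ge0$.
\item[2.] With $V=D(A^*)$, the operator $B_0:U_0\to V'$ is bounded, and
\[
\int_0^1|B_0^*e^{tA^*}\phi|^2dt\le C|\phi|_H^2\qquad\forall\phi\in V.
\]
\item[3.] $h_0:U_0\to(-\infty,+\infty]$ is proper, convex and lower
semicontinuous, and
\[
\dom h_0\subset U_+:=\{v\in U_0:\ \ip{B_0v}\phi\ge0\ \
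\forall\phi\in V\cap L_+\}.
\]
\item[4.] $c:\Omega\times\R\to(-\infty,+\infty]$ is jointly measurable, and
convex and lower semicontinuous in the second variable. There are nonnegative
$a_0\in L^1(\Omega)$ and $a_1\in L$ such that
\[
c(s,v)\ge-a_0(s)-a_1(s)|v|,\qquad c(s,v/2)\le a_0(s)+C|c(s,v)|.
\]
\item[5.] $\alpha\in L_+$. The function $R:\R\to[-\infty,+\infty)$ is proper,
concave, upper semicontinuous and nondecreasing, and
$R(Q/2)\ge-C(1+|R(Q)|)$.
\end{enumerate}
In addition, one of the following holds.
\begin{enumerate}
\item[6.a] $g_0=0$.
\item[6.b] $g_0:H\to\R$ is convex and continuous. There are real numbers
$r\ge1$ and $p\ge\max\{2,r\}$ such that $\lambda>r\omega$ and
\[
|g_0(y)|\le C(1+|y|^r),\qquad
h(u):=h_0(u_0)+\int_\Omega c(s,u_1)\,ds\ge C^{-1}|u|^p-C .
\]
\end{enumerate}
\end{ass}

\begin{rem}
The last inequalities in 4 and 5 are the \emph{halving inequalities}. By
convexity they hold when $c(\cdot,0)\in L^1(\Omega)$ and $R(0)$ is finite.
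The one for $R$ also holds for $\log Q$ and for $Q^\beta/\beta$ with
$0\ne\beta<1$, extended by $-\infty$. The distributed control may be bounded,
restricted in sign, or absent on any part of $\Omega$, so no controllability
is implied. Under 6.a there is no coercivity requirement and no relation
between $\lambda$ and $\omega$.\hfill\qed
\end{rem}

Assumptions \ref{ass} are in force from now on. Condition 2 says that $B_0$ is
an admissible control operator \cite[Chapter 4]{TW}. Hence, for $x\in H$ and
$u\in L^2_{loc}(U)$, the mild solution
\[
y(\tau;x,u)=e^{\tau A}x+\int_0^\tau e^{(\tau-\sigma)A}Bu(\sigma)\,d\sigma,
\qquad Bu:=B_0u_0+u_1,
\]
is continuous with values in $H$. Moreover, with $b_j=\|u\|_{L^2(j,j+1;U)}$
and $u$ extended by zero,
\begin{equation}\label{est}
|y(\tau)|\le C\Big(e^{\omega n}|x|+\sum_{j=0}^ne^{\omega(n-j)}b_j\Big),
\qquad n\le\tau\le n+1 .
\end{equation}

The dual cone of $K$ is $L_+$, so $e^{tA^*}L_+\subset L_+$. The approximations
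$n(n-A^*)^{-1}\phi$ show that $V\cap L_+$ is dense in $L_+$. Testing the mild
solution against $V\cap L_+$ gives
\begin{equation}\label{pos}
x\in K,\quad u_0(t)\in U_+\ \text{a.e.}\quad\Longrightarrow\quad
y(\tau;x,(u_0,0))\in K\ \text{ for all }\tau .
\end{equation}

We write $Q_y=\ip\alpha y$. A pair $(u,y)$, with $u\in L^2_{loc}(U)$ and
$y=y(\cdot;x,u)$, is \emph{admissible} at $x$ if \eqref{constraint} holds and
the positive parts of $g_0(y)$, $-R(Q_y)$, $h_0(u_0)$ and $c(\cdot,u_1)$ are
integrable. Then $J(x,u)\in[-\infty,+\infty)$. The value function
\[
\Psi(x)=\inf\{J(x,u):\ (u,y)\text{ admissible at }x\},
\qquad\inf\emptyset=+\infty,
\]
is convex. An admissible pair is \emph{optimal} if its cost is finite and
equal to $\Psi(x)$.

\begin{lemma}\label{Lr}
Assume 6.b. The map $(x,u)\mapsto y$ is bounded from $H\times L^p_\lambda(U)$
to $L^r_\lambda(H)$. It is also bounded for the $L^2$ norm on controls
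supported in a fixed bounded interval.
\end{lemma}

\begin{proof}
The sequence $e^{(\omega-\lambda/r)n}$ is summable. By \eqref{est} and Young's
inequality,
\[
\|y\|_{L^r_\lambda}^r\le C\Big(|x|^r+\sum_je^{-\lambda j}b_j^r\Big).
\]
This gives the second assertion. Since $p\ge\max\{2,r\}$, H\"older's
inequality bounds the sum by
$C(\sum_je^{-\lambda j}b_j^p)^{r/p}\le C\|u\|_{L^p_\lambda}^r$, which gives
the first.
\end{proof}

Under 6.b, admissible pairs therefore lie in
$L^p_\lambda(U)\times L^r_\lambda(H)$. By convexity, the subgradients of $g_0$
at $y$ are bounded by $C(1+|y|^{r-1})$. So along an admissible trajectory every
measurable selection of $\partial g_0(y(\cdot))$ lies in $L^{r'}_\lambda(H)$.

We shall use the following result of Delbaen and Schachermayer
\cite[Lemma A1.1]{DS}. It is stated there for probability measures, and it
extends to $\sigma$-finite ones by passing to an equivalent measure.

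\begin{lemma}\label{DS}
Let $f_n$ be measurable functions with values in $[0,+\infty)$ on a
$\sigma$-finite measure space. There are finite convex combinations
$\tilde f_n$ of $f_n,f_{n+1},\dots$ that converge almost everywhere to a
function with values in $[0,+\infty]$.
\end{lemma}

\section{The motivating example}\label{example}

In the model of \cite{BG1,BG2}, the stock $y(\tau,s)$ of machines of age
$s\in(0,\bar s)$ evolves according to
\begin{equation}\label{pde}
\begin{cases}
\partial_\tau y+\partial_sy+\mu y=u_1(\tau,s),\\
y(\tau,0)=u_0(\tau),\qquad y(0,s)=x(s)\ge0,
\end{cases}
\end{equation}
where $\mu>0$ and $\bar s\le+\infty$. The firm buys new machines at rate $u_0$,
and buys or sells used ones at rate $u_1$. It cannot sell machines that it
does not own, so $y\ge0$. With output $Q=\int_0^{\bar s}\alpha y\,ds$, it
maximizes
\[
\int_0^{+\infty}e^{-\lambda\tau}\Big[R(Q)+R_0(Q)-c_0(u_0)
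-\int_0^{\bar s}c(s,u_1)\,ds\Big]d\tau .
\]
We have split the concave revenue into a nondecreasing part $R$ and a finite
concave part $R_0$, either of which may vanish.

Take $T=+\infty$, $\Omega=(0,\bar s)$, $X=\{0\}$ and $U_0=\R$. Then
\[
(e^{tA}x)(s)=e^{-\mu t}x(s-t)\one_{\{s>t\}},\qquad B_0^*\phi=\phi(0).
\]
Condition 1 holds with $\omega=0$. Condition 2 holds because
$B_0^*e^{tA^*}\phi=e^{-\mu t}\phi(t)\one_{\{t<\bar s\}}$, and
$U_+=[0,+\infty)$. Along almost every characteristic issuing from $s=0$ the
stock is continuous and starts from the value $u_0$. Hence $y\ge0$ forces
$u_0\ge0$, and nothing is lost by setting
\[
h_0=c_0\ \text{ on }[0,+\infty),\qquad h_0=+\infty\ \text{ on }(-\infty,0),
\qquad g_0(y)=-R_0(\ip\alpha y).
\]
Thus the sign condition in 3 is automatic. For any nonnegative
$\alpha\in L^2(0,\bar s)$, and any convex lower semicontinuous $c_0$ that is
finite at $0$, Assumptions \ref{ass} cover the following cases.
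\begin{itemize}
\item $R_0=0$, the revenue $R$ is $\log Q$ or $Q^\beta/\beta$ with
$0\ne\beta<1$, and $c$ satisfies 4. In \cite{FGK} revenues with infinite slope
at zero have to be modified so that $R'$ is Lipschitz.
\item $R=0$, $R_0$ is quadratic, and the costs are linear-quadratic and
coercive, possibly with the controls confined to closed intervals containing
zero.
\end{itemize}
The conditions $\alpha\in H^1(0,\bar s)$ and $\alpha(\bar s)=0$ of
\cite{Fa,FGK} are not needed.

The constraint is active in very simple cases. For revenue $Q$ and
$c(s,v)=q(s)v+v^2/2$, the unconstrained optimum is $u_1=\bar\alpha-q$, where
$\bar\alpha(s)=\int_s^{\bar s}e^{-(\lambda+\mu)(\sigma-s)}\alpha(\sigma)
\,d\sigma$. If $q>\bar\alpha$ on an interval where $x$ vanishes, this control
makes the stock negative at once.

The next result, proved at the end of Section \ref{MP}, is the form that the
Maximum Principle takes in this model.

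\begin{theo}\label{vintage}
Let the data of \eqref{pde} satisfy Assumptions \ref{ass}, with
$\bar s<+\infty$. Suppose that $c(s,\cdot)$ is finite near $0$ and
differentiable at $0$, with derivative $q(s)$, where $q\in H^1(0,\bar s)$ and
$q(\bar s)=0$. Put
\[
k=(\lambda+\mu)q-q'.
\]
An admissible pair $(u,y)$ with finite cost is optimal if and only if there
are measurable selections $\rho(\tau)\in\partial R(Q_y(\tau))$ and
$\gamma(\tau)\in\partial g_0(y(\tau))$ with the following properties. The
marginal revenue $m=\rho\alpha-\gamma$ satisfies
\begin{equation}\label{vsign}
m\le k\quad\text{a.e. on }\{y=0\},
\end{equation}
and the function
\begin{equation}\label{vcostate}
\pi(\tau,s)=-\int_0^{\bar s-s}e^{-(\lambda+\mu)\sigma}
\big[m\one_{\{y>0\}}+k\one_{\{y=0\}}\big](\tau+\sigma,s+\sigma)\,d\sigma
\end{equation}
satisfies, for almost all $(\tau,s)$ and almost all $\tau$ respectively,
\begin{equation}\label{vmax}
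-\pi(\tau,s)\in\partial c(s,u_1(\tau,s)),\qquad
-\pi(\tau,0)\in\partial h_0(u_0(\tau)).
\end{equation}
\end{theo}

The function $k$ is the user cost of capital in the sense of Jorgenson
\cite{Jo}: interest, plus depreciation, plus the loss of price due to ageing.

\section{The Maximum Principle}\label{MP}

We begin with the unconstrained part of the dual system. For
$\nu\in L^2_c(H)$ set
\begin{equation}\label{G}
\G\nu(\tau)=\int_\tau^Te^{(\sigma-\tau)(A^*-\lambda)}\nu(\sigma)\,d\sigma .
\end{equation}
This is a continuous $H$-valued function. By \eqref{est}, the functional
$u_0\mapsto\iip\nu{y(\cdot;0,(u_0,0))}$ is represented by an element of
$L^2_c(U_0)$, which we denote by $B_0^*\G\nu$. When $B_0$ is bounded into $H$,
this is the ordinary composition. Let $B^*\G\nu$ be the pair formed by
$B_0^*\G\nu$ and the $L$-component of $\G\nu$. Every solution of the state
equation on $[\sigma,\tau]$ satisfies
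\begin{equation}\label{D}
e^{-\lambda\tau}\ip{\G\nu(\tau)}{y(\tau)}+\iip\nu y_\sigma^\tau
=e^{-\lambda\sigma}\ip{\G\nu(\sigma)}{y(\sigma)}+\iip{B^*\G\nu}u_\sigma^\tau ,
\end{equation}
where the first term is omitted if $\tau=T$. Indeed, if $y$ is continued after
$\tau$ with the null control, Fubini's theorem shows that both sides equal
$\iip\nu y_\sigma^T$.

Under 6.b the same definitions and the same identity apply to
$\nu\in L^{r'}_\lambda(H)$ and $u\in L^p_\lambda(U)$. In that case $\G\nu$ is
continuous and belongs to $L^{r'}_\lambda(H)$, by the inequalities of H\"older
and Young. Lemma \ref{Lr} gives
$B^*\G\nu\in L^{p'}_\lambda(U)\cap L^2_{loc}(U)$.

The multiplier in \eqref{dual} need not be square integrable, so we describe
it through an inequality. Consider the strongly continuous semigroup on
$L^2_\lambda(H)$, and its adjoint, given by
\[
P_\e z(t)=e^{\e A}z(t-\e)\one_{\{t\ge\e\}},\qquad
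P_\e^*\eta(t)=e^{\e(A^*-\lambda)}\eta(t+\e)\one_{\{t+\e<T\}}.
\]
Put $M_\e=\e^{-1}\int_0^\e P_\sigma\,d\sigma$. The operators $P_\e$ and $M_\e$
also act on $L^2_{loc}(H)$. On $L^2_c(H)$ we have
$\G=\int_0^\infty P_\sigma^*\,d\sigma$, and therefore
\begin{equation}\label{GM}
\G\nu-P_\e^*\G\nu=\G(\nu-P_\e^*\nu)=\e M_\e^*\nu .
\end{equation}

Both $P_\e^*$ and $M_\e^*$ restrict to positive operators on $L^2(E)$. A
positive operator $S$ on $L^2(E)$ extends to measurable $f:E\to[0,+\infty]$ by
$Sf=\sup_jSf_j$, where $f_j\in L^2_+(E)$ and $f_j\uparrow f$. The result does
not depend on the sequence, because $g\wedge f_j\to g$ in $L^2(E)$ whenever
$g\in L^2_+(E)$ and $g\le f$. Using the sequence $\inf_{n\ge j}g_n$, we get
\begin{equation}\label{fatou}
g_n\in L^2_+(E),\quad g_n\to g\ \text{a.e.}\quad\Longrightarrow\quad
Sg\le\liminf_nSg_n\ \text{a.e.}
\end{equation}

\begin{defi}\label{super}
Let $\eta,f:E\to[0,+\infty]$ be measurable. We call $\eta$ a
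\emph{supersolution with source $f$} if, for every $\e>0$,
\[
P_\e^*\eta+\e M_\e^*f\le\eta\quad\text{a.e. on }E .
\]
\end{defi}

This is the mild form of $-\eta'+(\lambda-A^*)\eta\ge f$. By \eqref{GM},
$\G\nu$ is a supersolution with source $f$ whenever $\nu\in L^2_c(L)$ and
$\nu\ge f$. The minimum of two supersolutions is a supersolution with the
minimum of the two sources.

A supersolution is defined only almost everywhere, whereas the Maximum
Principle needs its values at fixed times and on the boundary. Fix $\chi\in L$
with $\chi>0$ a.e., let $\chi_j(t)=j\chi\one_{\{t<j\}}$, and set
\[
\zeta_j=\eta\wedge\G\chi_j,\qquad\nu^j=j(\zeta_j-P_{1/j}^*\zeta_j),\qquad
\eta^j=M_{1/j}^*\zeta_j=\G\nu^j .
\]
We define the \emph{traces} of $\eta$ by
\begin{equation}\label{deftrace}
\eta(\tau)=\sup_j\eta^j(\tau),\qquad
\ip{B_0^*\eta(\tau)}v=\sup_j\ip{B_0^*\eta^j(\tau)}v\quad(v\in U_+).
\end{equation}
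The first is defined for every $\tau\in[0,T)$. The second is defined for
almost every $\tau$ and is lower semicontinuous in $v$.

\begin{lemma}\label{trace}
Let $\eta$ be a supersolution with source $f$.

$(i)$ We have $\nu^j\ge M_{1/j}^*(f\wedge\chi_j)$ and $\eta^j\uparrow\eta$ a.e.
The sequences in \eqref{deftrace} are nonnegative and nondecreasing, and the
traces are monotone with respect to $\eta$.

$(ii)$ Let $\xi\in K$, let $v_0\in L^2_{loc}(U_0)$ take values in $U_+$, and
put $z=y(\cdot;\xi,(v_0,0))$. Then
\begin{equation}\label{energy}
\ip{\eta(0)}\xi+\iip{B_0^*\eta}{v_0}
=\lim_{\e\downarrow0}\frac1\e\iip\eta{z-P_\e z}.
\end{equation}

$(iii)$ Suppose that $\eta_n=\G\nu_n\to\eta$ a.e., where
$0\le\nu_n\in L^2_c(L)$. For $\xi$ and $v_0$ as in $(ii)$,
\[
\ip{\eta(0)}\xi\le\liminf_n\ip{\eta_n(0)}\xi,\qquad
\iip{B_0^*\eta}{v_0}\le\liminf_n\iip{B_0^*\eta_n}{v_0}.
\]
\end{lemma}

\begin{proof}
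The function $\zeta_j\in L^2_c(L)$ is a supersolution with source
$f\wedge\chi_j$, which gives the bound on $\nu^j$. It also shows that
$P_\sigma^*\zeta_j$ is nonincreasing in $\sigma$, so
$M_\e^*\zeta_j\uparrow\zeta_j$ as $\e\downarrow0$. Hence $\eta^j$ is
nondecreasing, and $M_{1/j}^*\zeta_i\le\eta^j\le\eta$ for $j\ge i$. It follows
that $\zeta_i\le\sup_j\eta^j\le\eta$.

For nonzero $\phi\in L_+$, the function
$\sigma\mapsto\ip{e^{\sigma(A^*-\lambda)}\chi}\phi$ is continuous, nonnegative,
and positive at $0$. So $\int_0^\e e^{\sigma(A^*-\lambda)}\chi\,d\sigma>0$ a.e.
for every $\e>0$. Thus $\G\chi_i\uparrow+\infty$, $\zeta_i\uparrow\eta$, and
$\eta^j\uparrow\eta$ a.e.

Let $z$ be as in $(ii)$. By \eqref{pos}, $z-P_\e z$ takes values in $K$. Hence
the $L$-component of $P_\sigma z$ is nonincreasing in $\sigma$. For
$\nu\in L^2_c(L)$, \eqref{GM} and \eqref{D} give
\begin{equation}\label{energy0}
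\frac1\e\iip{\G\nu}{z-P_\e z}=\iip\nu{M_\e z}\ \longrightarrow\
\ip{\G\nu(0)}\xi+\iip{B_0^*\G\nu}{v_0}\quad(\e\downarrow0),
\end{equation}
and the convergence is increasing if $\nu\ge0$.

Suppose only that $\G\nu\ge0$ a.e. Then $\G\nu(\tau)\ge0$ for all $\tau$ by
continuity, and the limit in \eqref{energy0} is nonnegative. Take $\xi=0$ and
$v_0=v\one_S$, with $S$ measurable and $v$ in a countable dense subset of
$U_+$. We find that $B_0^*\G\nu(\tau)$ is nonnegative on $U_+$ for almost
every $\tau$. Apply this to $\eta^1$, to $\eta^{j+1}-\eta^j$, and to
$\eta^j-\tilde\eta^j$ for a supersolution $\tilde\eta\le\eta$. This completes
the proof of $(i)$.

For $(ii)$, use \eqref{energy0} with $\nu=\nu^j$ and exchange the two
increasing limits. For $(iii)$, \eqref{energy0} gives
\[
\e^{-1}\iip{\eta_n}{z-P_\e z}\le\ip{\eta_n(0)}\xi+\iip{B_0^*\eta_n}{v_0}.
\]
Apply Fatou's lemma and then $(ii)$, once with $v_0=0$ and once with $\xi=0$.
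\end{proof}

Let $(u,y)$ solve the state equation on $[\sigma,T)$, with $u_0\in U_+$ and
$y\in K$. Given a supersolution $\eta$ with source $f$, we introduce three
quantities with values in $[0,+\infty]$:
\begin{align*}
W(\tau)&=e^{-\lambda\tau}\ip{\eta(\tau)}{y(\tau)},\\
I(\sigma,\tau)&=\iip{B_0^*\eta}{u_0}_\sigma^\tau+\iip\eta{u_1^+}_\sigma^\tau,\\
O(\sigma,\tau)&=\iip fy_\sigma^\tau+\iip\eta{u_1^-}_\sigma^\tau .
\end{align*}
If $\eta$ is read as a price, they are the values of the stock, of the inflow
and of the outflow.

\begin{lemma}\label{budget}
For $\sigma\le\tau<T$,
\begin{equation}\label{B}
W(\tau)+O(\sigma,\tau)\le W(\sigma)+I(\sigma,\tau).
\end{equation}
For a pair defined on $[0,T)$, the following are equivalent:

$(a)$ $W(0)+I(0,T)\le O(0,T)<+\infty$;

$(b)$ $W(0)+I(0,T)<+\infty$, equality holds in \eqref{B} for all
$\sigma\le\tau<T$, and $W(\tau)\to0$ as $\tau\uparrow T$.

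\noindent When they hold, $W(\sigma)+I(\sigma,T)=O(\sigma,T)$ for every
$\sigma<T$.
\end{lemma}

\begin{proof}
Write \eqref{D} for $\nu^j$ and move the term containing $u_1^-$ to the left.
All terms other than $\iip{\nu^j}y_\sigma^\tau$ converge monotonically, by
Lemma \ref{trace}. For $j\ge i$ we have $\nu^j\ge M_{1/j}^*(f\wedge\chi_i)$.
Letting first $j$ and then $i$ tend to infinity, we get
$\liminf_j\iip{\nu^j}y_\sigma^\tau\ge\iip fy_\sigma^\tau$. This proves
\eqref{B}.

Assume $(a)$. By \eqref{B}, the function
\[
N(\tau)=W(0)+I(0,\tau)-O(0,\tau)-W(\tau)
\]
is finite and nondecreasing, with $N(0)=0$. By $(a)$, the limit of $N+W$ at
$T$ is nonpositive. Hence $N\equiv0$ and $W\to0$, which is $(b)$. Conversely,
letting $\tau\uparrow T$ in $(b)$ gives the last assertion, and with it $(a)$.
\end{proof}

\begin{defi}\label{extremal}
An admissible pair $(u,y)$ with finite cost is \emph{extremal} if there are
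measurable functions $\gamma:(0,T)\to H$, $\rho:(0,T)\to[0,+\infty]$ and
$\eta:E\to[0,+\infty]$ with the following properties.
\begin{enumerate}
\item[(E1)] \emph{Dual system.} For almost every $\tau$,
$\gamma(\tau)\in\partial g_0(y(\tau))$ and
$\rho(\tau)\in\partial R(Q_y(\tau))$. The function $\eta$ is a supersolution
with source $\rho\alpha$.
\item[(E2)] \emph{Slackness and transversality.} Condition $(b)$ of
Lemma \ref{budget} holds.
\item[(E3)] \emph{Maximum condition.} The \emph{co-state}
$\pi=\G\gamma-\eta$ satisfies
\[
-\pi(\tau,s)\in\partial c(s,u_1(\tau,s))\quad\text{a.e. on }E,
\]
and, for almost every $\tau$ and all $v\in\dom h_0$,
\[
h_0(v)+\ip{B_0^*\pi(\tau)}v\ge h_0(u_0(\tau))+\ip{B_0^*\pi(\tau)}{u_0(\tau)}.
\]
\end{enumerate}
\end{defi}

\begin{rem}
Suppose that $\eta=\G(\rho\alpha+\nu)$ with $\rho\alpha,\nu\in L^2_c(L)$ and
$\nu\ge0$. By \eqref{D}, equality in \eqref{B} then means $\ip\nu y=0$ a.e.,
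as in \eqref{dual}. In all cases \eqref{D} shows that
$e^{-\lambda\tau}\ip{\G\gamma(\tau)}{y(\tau)}\to0$, so the limit condition in
(E2) is \eqref{tc}.

If $L=\{0\}$ and $R=0$, then $K=H$, $U_+=U$ and $\eta=0$. Extremality reduces
to $-B^*\G\gamma\in\partial h_0(u)$ with $\gamma\in\partial g_0(y)$. Taking for
$X$ the extended state space of \cite{Fa}, with $r=2$ and $g_0$
differentiable, gives the setting and the mild co-state of that
paper.\hfill\qed
\end{rem}

\begin{theo}[Maximum Principle]\label{main}
Let Assumptions \ref{ass} hold, let $0<T\le+\infty$, and let $x\in K$. A pair
that is admissible at $x$ and has finite cost is optimal for
\eqref{state}--\eqref{cost} if and only if it is extremal.
\end{theo}

\begin{proof}
Fix such a pair $(u,y)$ and write $Q=Q_y$. For a measurable selection $\gamma$
of $\partial g_0(y)$, put $\pi_0=\G\gamma$; under 6.a this is zero. Omitting
the variables $t$ and $s$, define
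\begin{align*}
\Delta h(v_0)&=h_0(v_0)-h_0(u_0)+\ip{B_0^*\pi_0}{v_0-u_0},\\
\Delta c(v_1)&=c(v_1)-c(u_1)+\pi_0\,(v_1-u_1),\\
\Delta R(w)&=R(Q)-R(w),
\end{align*}
and
\[
F(\xi,v,w)=\ip{\pi_0(0)}{\xi-x}+\int_0^Te^{-\lambda t}
\Big[\Delta h(v_0)+\Delta R(w)+\int_\Omega\Delta c(v_1)\,ds\Big]dt .
\]
When (E2) holds, condition (E3) and the inclusion for $\rho$ take the form
\begin{equation}\label{max}
\begin{gathered}
\Delta h(v_0)\ge\ip{B_0^*\eta}{v_0}-\ip{B_0^*\eta}{u_0},\\
\Delta c(v_1)\ge\eta\,(v_1-u_1),\qquad\Delta R(w)\ge\rho\,(Q-w),
\end{gathered}
\end{equation}
almost everywhere, for all $v_0\in\dom h_0$ and $v_1,w\in\R$. By the halving
inequalities, the nonnegative functions
\begin{equation}\label{theta}
\Theta=2\big(\Delta c(u_1/2)\big)^+,\qquad\theta=2\,\Delta R(Q/2)
\end{equation}
are integrable on $E$ and on $(0,T)$ respectively.

\medskip
\emph{Claim 1: If $(u,y)$ is extremal and $(v,z)$ is admissible at
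$\xi\in K$, then}
\begin{equation}\label{support}
J(\xi,v)\ge J(x,u)+\ip{\pi(0)}{\xi-x}.
\end{equation}

Here $\ip{\pi(0)}{\xi-x}$ means $\ip{\pi(0)}\xi-\ip{\pi(0)}x$, which lies in
$[-\infty,+\infty)$. We may assume $\ip{\eta(0)}\xi<+\infty$. Let $I_u,O_u$ and
$I_v,O_v$ be the inflows and outflows of the two pairs on $(0,T)$. From
\eqref{max},
\[
\eta v_1^+\le\eta u_1^++(\Delta c(v_1))^+,\qquad
\ip{B_0^*\eta}{v_0}\le\ip{B_0^*\eta}{u_0}+(\Delta h(v_0))^+ .
\]
Hence $I_v<+\infty$. Lemma \ref{budget} gives
\[
O_v\le\ip{\eta(0)}\xi+I_v<+\infty,\qquad O_u=\ip{\eta(0)}x+I_u .
\]
We may therefore integrate \eqref{max}, with $w=Q_z$. Using also
$\gamma\in\partial g_0(y)$ and \eqref{D}, we obtain
\begin{align*}
J(\xi,v)-J(x,u)&\ge F(\xi,v,Q_z)\\
&\ge\ip{\pi_0(0)}{\xi-x}+(I_v-O_v)-(I_u-O_u)\ge\ip{\pi(0)}{\xi-x}.
\end{align*}
This proves the claim. The case $\xi=x$ shows that extremal pairs are optimal.

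\medskip
We prove necessity in a stronger form, which will be used again. Let
$\ell:H\to(-\infty,+\infty]$ be convex and lower semicontinuous, with
$\dom\ell\subset K$ and $\ell(x)=0$. Suppose that
\begin{equation}\label{free}
\ell(\xi)+\Psi(\xi)\ge J(x,u)\qquad\forall\xi\in\dom\ell .
\end{equation}
We show that $(u,y)$ is extremal, with a co-state satisfying
\begin{equation}\label{initial}
\ell(\xi)+\ip{\pi(0)}{\xi-x}\ge0\qquad\forall\xi\in\dom\ell .
\end{equation}
The theorem corresponds to $\dom\ell=\{x\}$.

Consider triples $(\xi,v,w)\in H\times L^2_{loc}(U\times\R)$, and write
$z=y(\cdot;\xi,v)$. Call a triple \emph{feasible} if $\xi\in\dom\ell$, the pair
$(v,z)$ is admissible at $\xi$, $w\le Q_z$, and $R(w)^-$ is integrable. The
feasible triples form a convex set containing $(x,u,Q)$.

\medskip
\emph{Claim 2: The selection $\gamma$ can be chosen so that $\ell+F\ge0$ on
all feasible triples.}

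Put
\[
\Gamma(z)=\int_0^Te^{-\lambda t}g_0(z)\,dt,\qquad
\Phi(\xi,v,w)=\ell(\xi)+\int_0^Te^{-\lambda t}[h(v)-R(w)]\,dt,
\]
where $h$ is the total control cost, as in 6.b. Since $R$ is nondecreasing,
\eqref{free} shows that $(x,u,Q)$ minimizes $\Phi+\Gamma$ over the feasible
triples. In particular $\Phi$ is finite on them. Under 6.a this is the claim.

Under 6.b, $\Gamma$ is finite, convex and continuous on $L^r_\lambda(H)$. The
open convex set $\{(z,a):a>\Gamma(z)-\Gamma(y)\}$ is disjoint from the convex
set
\[
\{(y(\cdot;\xi,v),a):\ (\xi,v,w)\text{ feasible},\
a\le\Phi(x,u,Q)-\Phi(\xi,v,w)\}.
\]
A separating hyperplane passes through $(y,0)$, and it is not vertical because
$\Gamma$ is finite everywhere. So there is $\gamma\in L^{r'}_\lambda(H)$ with
$\gamma\in\partial\Gamma(y)$ and
\[
\iip\gamma{z-y}\ge\Phi(x,u,Q)-\Phi(\xi,v,w)
\]
for all feasible triples. By \eqref{D}, this is $\ell+F\ge0$. Finally, test
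$\gamma\in\partial\Gamma(y)$ with $y+\phi\one_S$, where $S$ is measurable and
$\phi$ runs through a countable dense subset of $H$. This gives
$\gamma(t)\in\partial g_0(y(t))$ a.e.

\medskip
Let $T_n=\min\{n,T\}$. Let $\B_n$ be the set of all triples, feasible or not,
such that $(v,w)=(u,Q)$ on $(T_n,T)$ and
\[
|\xi-x|+\|(v-u,w-Q)\|_{L^2_\lambda}\le n+\|(u,Q)\one_{(0,T_n)}\|_{L^2_\lambda}.
\]
These sets increase with $n$. Each is convex and weakly compact when regarded
as a subset of $H\times L^2_\lambda(0,T_n;U\times\R)$.

\medskip
\emph{Claim 3: There are numbers $\delta_n\downarrow0$ and nonnegative
$\nu_n\in L^2_c(L)$, $\rho_n\in L^2_c(\R)$ with the following properties.
Setting $\eta_n=\G(\nu_n+\rho_n\alpha)$ and}
\[
\Lambda_n(\xi,v,w)=\ip{\eta_n(0)}\xi+\iip{B^*\eta_n}v-\iip{\rho_n}w,
\]
\emph{we have}
\begin{gather}
(\ell+F)(\xi,v,w)\ge\Lambda_n(\xi-x,v-u,w-Q)-\delta_n\quad\text{on }\B_n,
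\label{A1}\\
\Lambda_n(x,u,Q)\le\delta_n,\label{A2}\\
\|(\eta_nu_1^--\Theta)^+\|_{L^1(E)}\le2\delta_n,\qquad
\|(\rho_nQ-\theta)^+\|_{L^1_\lambda}\le2\delta_n .\label{A3}
\end{gather}

The functions $\ell$, $h_0$ and $-R$ have continuous affine minorants, and $c$
has the lower bound in condition 4. Hence $\ell+F$ is bounded below on $\B_n$
and, by Fatou's lemma, lower semicontinuous there. Being convex, it is weakly
lower semicontinuous.

Take a triple in $\B_n$ with $\ell+F<+\infty$ such that $z\in K$ and $w\le Q_z$
a.e. on $(0,T_n)$. On $(T_n,T)$ replace $v$ by $(u_0,0)$ and $w$ by $0$. By
\eqref{pos}, the modified triple satisfies both constraints on all of $(0,T)$.
Its midpoint with $(x,u,Q)$ has $v=(u_0,u_1/2)$ and $w=Q/2$ on $(T_n,T)$. This
midpoint is feasible, by the halving inequalities and, under 6.b, by
Lemma \ref{Lr}. Apply Claim 2 to it and use convexity on $(0,T_n)$. For the
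original triple we get
\begin{equation}\label{tail}
\ell+F\ge-\e_n,\qquad\e_n:=\int_{T_n}^Te^{-\lambda t}
\Big[\theta+\int_\Omega\Theta\,ds\Big]dt\downarrow0 .
\end{equation}

For $(\phi,\psi)\in L^2_\lambda(0,T_n;L\times\R)$, let
$\mathcal V_n(\phi,\psi)$ be the infimum of $\ell+F$ over the triples in $\B_n$
satisfying
\[
z-\phi\in K,\qquad Q_z-w\ge\psi\qquad\text{a.e. on }(0,T_n).
\]
The function $\mathcal V_n$ is convex, nondecreasing and bounded below. It is
lower semicontinuous because $\B_n$ is weakly compact. By \eqref{tail},
$-\e_n\le\mathcal V_n(0,0)\le0$. With $\delta_n=\e_n+1/n$, it therefore has a
continuous affine minorant of the form
\[
\mathcal V_n(\phi,\psi)\ge\iip{\nu_n}\phi+\iip{\rho_n}\psi-\delta_n .
\]
Since $\mathcal V_n\le0$ on nonpositive pairs, $\nu_n$ and $\rho_n$ are
nonnegative. We extend them by zero after $T_n$.

Given any triple in $\B_n$, take for $\phi$ the $L$-component of $z$, and
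$\psi=Q_z-w$. By \eqref{D}, we obtain $\ell+F\ge\Lambda_n-\delta_n$ on $\B_n$.
At $(x,u,Q)$ this is \eqref{A2}. Since $\Lambda_n(x,u,Q)=\iip{\nu_n}y\ge0$, it
also gives \eqref{A1}.

To obtain \eqref{A3}, apply \eqref{A1} to two triples. The first differs from
$(x,u,Q)$ only in that $v_1=u_1/2$ on $\{\eta_nu_1^->\Theta\}$. The second
differs only in that $w=Q/2$ on $\{\rho_nQ>\theta\}$. Both belong to $\B_n$,
because $\eta_n$ and $\rho_n$ vanish after $T_n$. The claim is proved.

\medskip
Properties \eqref{A1}--\eqref{A3} persist if $(\nu_n,\rho_n)$ is replaced by a
finite convex combination of the pairs with indices at least $n$. Apply
Lemma \ref{DS} on the disjoint union of $E$ and $(0,T)$. We may then assume
that
\[
\eta_n\to\eta\ \text{ a.e. on }E,\qquad\rho_n\to\rho\ \text{ a.e. on }(0,T),
\]
with limits in $[0,+\infty]$. By \eqref{fatou}, $\eta$ is a supersolution with
source $\rho\alpha$.

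\medskip
\emph{Claim 4: Condition {\rm(E2)} holds, and for every measurable
$S\subset(0,T)$,}
\begin{equation}\label{conv}
\ip{\eta_n(0)}x\to\ip{\eta(0)}x,\qquad
\iip{B_0^*\eta_n}{u_0\one_S}\to\iip{B_0^*\eta}{u_0\one_S}.
\end{equation}

By \eqref{A3} and Fatou's lemma, $\eta u_1^-\le\Theta$. In the decomposition
\[
\eta_nu_1^-=(\eta_nu_1^-)\wedge\Theta+(\eta_nu_1^--\Theta)^+,
\]
the first term converges to $\eta u_1^-$ in $L^1(E)$ by dominated convergence,
and the second tends to zero in $L^1(E)$. In the same way $\rho_nQ\to\rho Q$ in
$L^1_\lambda$. Thus $O(0,T)<+\infty$, and \eqref{A2} yields
\begin{multline*}
\limsup_n\Big[\ip{\eta_n(0)}x+\iip{B_0^*\eta_n}{u_0\one_S}\\
+\iip{B_0^*\eta_n}{u_0\one_{S^c}}+\iip{\eta_n}{u_1^+}\Big]\le O(0,T).
\end{multline*}
By Lemma \ref{trace}$(iii)$ and Fatou's lemma, the lower limit of each of the
four terms is at least the corresponding term for $\eta$. Those four terms add
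up to $W(0)+I(0,T)$. So condition $(a)$ of Lemma \ref{budget} holds. That lemma
gives (E2) and the equality $W(0)+I(0,T)=O(0,T)$. The equality forces each of
the four terms to converge to the corresponding term for $\eta$, which proves
\eqref{conv}.

\medskip
\emph{Claim 5: The inequalities \eqref{initial} and \eqref{max} hold.}

Each triple used below belongs to $\B_n$ for all large $n$. First apply
\eqref{A1} to $(\xi,u,Q)$. By \eqref{conv} and Lemma \ref{trace}$(iii)$, the
limit gives \eqref{initial}.

Next, replace $u_0$ by a constant $v\in\dom h_0$ on a bounded measurable set
$S$. The same two results give
\[
\int_Se^{-\lambda t}\Delta h(v)\,dt\ge
\iip{B_0^*\eta}{v\one_S}-\iip{B_0^*\eta}{u_0\one_S}.
\]
Hence the first inequality in \eqref{max} holds almost everywhere for each
fixed $v$. Choose countably many $v$ such that the points $(v,h_0(v))$ are
dense in the graph of $h_0$. Since $\ip{B_0^*\eta(t)}{\cdot}$ is lower
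semicontinuous, the inequality extends to all of $\dom h_0$ outside a single
null set.

Now fix a rational $d\ne0$, and suppose that $\Delta c(u_1+d)<\eta d$ on a set
of positive measure. Then there are $\e>0$, an index $n_0$, and a set
$S\subset E$ of finite positive measure, bounded in time, on which
$\Delta c(u_1+d)$ is bounded and
\[
\Delta c(u_1+d)+\e\le\eta_nd\qquad\text{for all }n\ge n_0 .
\]
For large $n$ this contradicts \eqref{A1} with $v_1=u_1+d\one_S$. So, almost
everywhere, $\Delta c(u_1+d)\ge\eta d$ for all rational $d$. The difference
quotients of a convex function are monotone, so this extends to all real $d$.
The same argument with $w=Q+d\one_S$ gives the last inequality in \eqref{max}.

Thus (E1)--(E3) hold, and the proof is complete.
\end{proof}

The constraint can make the value function nondifferentiable and the co-state
nonunique. The identity $\Psi'(x)=\pi(0)$ of \cite{Fa} takes the following
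form. We write
\[
\Psi'(x;d)=\inf_{0<a\le1}\frac{\Psi(x+ad)-\Psi(x)}a
\]
for the one-sided directional derivative.

\begin{theo}\label{sens}
Let Assumptions \ref{ass} hold, let $(u,y)$ be optimal at $x$, and let $\Pi$
be the set of its co-states.

$(i)$ For every $\xi\in K$,
\[
\Psi'(x;\xi-x)=\sup_{\pi\in\Pi}\ip{\pi(0)}{\xi-x},
\]
and the supremum is attained unless it is $+\infty$.

$(ii)$ A vector $\zeta\in H$ belongs to $\partial\Psi(x)$ if and only if some
$\pi\in\Pi$ satisfies $\ip\zeta{\xi-x}\le\ip{\pi(0)}{\xi-x}$ for all
$\xi\in K$.

$(iii)$ If $T=+\infty$, then for all $\pi\in\Pi$, $\tau\ge0$ and $\xi\in K$,
\[
\Psi(\xi)\ge\Psi(y(\tau))+\ip{\pi(\tau)}{\xi-y(\tau)} .
\]

$(iv)$ If $X=\{0\}$ and each $c(s,\cdot)$ is finite and differentiable on
$\R$, then $\Psi'(x;\xi-x)=\ip{\pi(0)}{\xi-x}$ for all $\xi\in K$ and all
$\pi\in\Pi$.
\end{theo}

\begin{proof}
$(i)$ The inequality $\ge$ follows from \eqref{support} applied at
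$x+a(\xi-x)$. For the converse, let $\xi\ne x$ and let
$\beta\le\Psi'(x;\xi-x)$ be real. Define $\ell(x+a(\xi-x))=-a\beta$ for
$a\in[0,1]$, and $\ell=+\infty$ elsewhere. Then \eqref{free} holds, and
\eqref{initial} provides a co-state with $\ip{\pi(0)}{\xi-x}\ge\beta$. If the
derivative is $-\infty$, every co-state attains it.

$(ii)$ Sufficiency follows from \eqref{support}. For necessity, use
\eqref{initial} with $\ell(\xi)=-\ip\zeta{\xi-x}$ on $K$ and $\ell=+\infty$
outside $K$.

$(iii)$ Lemma \ref{budget} applies to trajectories starting at time $\tau$,
and it gives $W(\tau)+I(\tau,T)=O(\tau,T)$ for $(u,y)$. The proof of Claim 1
can therefore be carried out on $(\tau,+\infty)$. After multiplication by
$e^{\lambda\tau}$ it yields
\[
\Psi(\xi)\ge J(y(\tau),u(\tau+\cdot))+\ip{\pi(\tau)}{\xi-y(\tau)}.
\]
The choice $\xi=y(\tau)$ shows that the first term on the right is
$\Psi(y(\tau))$.

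$(iv)$ By (E3), all co-states agree a.e. on $E$. By \eqref{energy} with
$v_0=0$, and the continuity of $\G\gamma$,
\[
\ip{\pi(0)}\xi=\lim_{\e\downarrow0}\frac1\e\int_0^\e
e^{-\lambda t}\ip{\pi(t)}{e^{tA}\xi}\,dt\qquad\forall\xi\in K.
\]
So they also agree at time $0$, and $(i)$ applies.
\end{proof}

\begin{prop}\label{size}
Let Assumptions \ref{ass} hold and let $(u,y)$ be optimal at $x$.

$(i)$ For every co-state, every trajectory $z$ admissible at $x$, and every
$\tau<T$, the function $\pi(\tau)$ is finite a.e. on $\{z(\tau)>0\}$.

$(ii)$ Suppose that $X=\{0\}$ and $\lambda>\omega$, and that $R(0)$,
$\bar\rho:=R'_+(0)$ and $c(s,0)$ are finite. Suppose also that
$c'_-(s,0)\le\phi(s)$, where $\phi\in L_+$ and
$e^{t(A^*-\lambda)}\phi\le\phi$ for all $t\ge0$. Then there is a co-state with
\[
0\le\eta(\tau)\le\bar\eta(\tau):=\phi+\bar\rho(\lambda-A^*)^{-1}\alpha
+\G(\gamma^+)(\tau)\qquad\forall\tau<T.
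\]
It takes values in $H$, and if $T=+\infty$ it satisfies
$\pi(\tau)\in\partial\Psi(y(\tau))$ for every $\tau\ge0$.
\end{prop}

\begin{proof}
$(i)$ In Claim 1 we showed that $I_v<+\infty$. Then \eqref{B} gives
$\ip{\eta(\tau)}{z(\tau)}<+\infty$.

$(ii)$ Take $\gamma,\rho,\eta$ from Theorem \ref{main}, and put
$\tilde\rho=\rho\wedge\bar\rho$ and $\tilde\eta=\eta\wedge\bar\eta$. The
function $\bar\eta$ is a supersolution with source $\bar\rho\alpha$, so
$\tilde\eta$ is one with source $\tilde\rho\alpha$. We have $\tilde\rho=\rho$
where $Q_y>0$, and $\tilde\rho=\bar\rho\in\partial R(0)$ where $Q_y=0$. Thus
(E1) is preserved.

With $\pi_0=\G\gamma$ we have $c'_-(s,0)\le\bar\eta-\pi_0$. Where $u_1<0$,
(E3) gives $\eta-\pi_0\le c'_-(s,0)$, so $\tilde\eta=\eta$ there. Hence
$O(0,T)$ is unchanged. By Lemma \ref{trace}$(i)$, none of the terms of
$W(0)+I(0,T)$ increases. Lemma \ref{budget} now gives (E2) for $\tilde\eta$,
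and shows that $W(0)+I(0,T)$ is unchanged as well.

It follows that $\tilde\eta=\eta$ a.e. where $u_1>0$, and that
$\ip{B_0^*\tilde\eta}{u_0}=\ip{B_0^*\eta}{u_0}$ a.e. Since
$B_0^*\tilde\eta\le B_0^*\eta$ on $U_+$, the first inequality in \eqref{max} is
preserved. Where $u_1=0$ we have
\[
c'_-(s,0)\le\tilde\eta-\pi_0\le\eta-\pi_0\le c'_+(s,0).
\]
So (E3) holds for $\tilde\eta$. Finally, $\tilde\eta^j\le\bar\eta$ a.e., and
both sides are continuous in time. Hence the bound holds at every $\tau$. The
last assertion is Theorem \ref{sens}$(iii)$.
\end{proof}

In the model of Section \ref{example} with $\bar s<+\infty$, any nonnegative
constant can serve as $\phi$. The condition on $c'_-(s,0)$ therefore holds
whenever resale prices are bounded above.

\begin{rem}\label{sharp}
The following examples, all with $T=+\infty$ and $R=0$, show the limits of
Theorem \ref{main}.

$(a)$ \emph{Infinite co-states cannot be excluded.} Take $H=L=\R$, $A=0$,
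$U_0=\{0\}$, $g_0=0$ and $x=0$. Let $c(v)=-\sqrt{-v}$ for $v\le0$, and
$c(v)=+\infty$ for $v>0$. The only admissible control is zero, and (E3) forces
$\eta=+\infty$.

$(b)$ \emph{The halving inequality for $c$ and the sign condition in 3 cannot
be omitted.} Take $H=L^2(0,1)$, $A=0$, $\lambda=1$, $g_0=0$ and $x(s)=s$. Let
$B_0v$ be the constant function $v\in\R$. Let $h_0(v)=v^2/2$ for $v\ge0$ and
$c(s,-1)=0$, both functions being $+\infty$ elsewhere. Only the halving
inequality for $c$ fails. The constraint reads $\int_0^t(u_0-1)\,d\sigma\ge0$
for all $t$. The control $u_0\equiv1$ is optimal, because
\[
\int_0^\infty e^{-t}\,\frac{u_0^2-1}2\,dt\ge\int_0^\infty e^{-t}(u_0-1)\,dt
=\int_0^\infty e^{-t}\int_0^t(u_0-1)\,d\sigma\,dt\ge0 .
\]
Along it $y\equiv x>0$ a.e., and $I=O$ for every supersolution. So (E2) forces
$W\equiv0$ and $\eta=0$. Then (E3) fails, since $h_0'(1)\ne0$. Now use $u_0-1$
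and $u_1+1$ as the controls. The same argument applies, and the only
assumption that fails is $\dom h_0\subset U_+$.

$(c)$ \emph{For $r>1$ the bound $\lambda>r\omega$ is sharp.} Take $H=X=\R$,
$y'=y+u$, $x=1$ and $1=\omega<\lambda\le r$. Let $g_0(y)=\e|y|^r$, and let
$h_0(u)=u^2/2$ on $[-1,1]$ and $h_0=+\infty$ elsewhere. Unless $u=-1$ a.e., the
state grows like $e^t$ and the cost is infinite. So $u\equiv-1$ is optimal.
Here $\G\gamma\equiv\e r/(\lambda-1)$, while (E3) requires $\pi\ge1$. This
fails for small $\e>0$.\hfill\qed
\end{rem}

We conclude by returning to the investment model.

\begin{proof}[Proof of Theorem \ref{vintage}]
Put $\kappa=\lambda+\mu$. The machines built at time $b>-\bar s$ are in use on
$(b^+,b+\bar s]$. For a function $\varphi$ on $E$ write
$\varphi_b(t)=\varphi(t,t-b)$. For almost every $b$, the function
$Y_b(t)=e^{\mu t}y_b(t)$ is nonnegative and absolutely continuous, with
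\[
Y_b'=e^{\mu t}(u_1)_b,\qquad
Y_b(b^+)=\begin{cases}x(-b),&b<0,\\ e^{\mu b}u_0(b),&b>0.\end{cases}
\]
By Fubini's theorem,
\[
\G\gamma(\tau,s)=\int_0^{\bar s-s}e^{-\kappa\sigma}
\gamma(\tau+\sigma,s+\sigma)\,d\sigma,
\]
and $B_0^*\G\gamma(\tau)$ is the same integral with $s=0$.

Consider measurable functions $\eta$ such that, for almost all $b$ and $t$,
\begin{equation}\label{rep}
e^{-\kappa t}\eta_b(t)=\int_t^{b+\bar s}e^{-\kappa\sigma}(\rho\alpha)_b\,d\sigma
+\nu_b\big((t,b+\bar s]\big),
\end{equation}
where $\nu_b$ is a positive Radon measure on $(b^+,b+\bar s]$. Such functions
are supersolutions with source $\rho\alpha$. Conversely, every a.e. finite
supersolution has this form. Indeed, Definition \ref{super} and Fubini's
theorem show that the left side of \eqref{rep} minus the integral, extended by
zero after $b+\bar s$, is essentially nonincreasing for almost every $b$.

In \eqref{energy}, $z-P_\e z$ equals $z$ on the first $\e$ units of time of
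each characteristic and vanishes elsewhere. By monotone convergence, the traces
$\eta(0)$ and $B_0^*\eta$ are therefore the limits of $\eta_b(t)$, as given by
\eqref{rep}, when $t\downarrow b^+$. Now integrate the identity
\[
Y_b(\sigma)+\int_{b^+}^\sigma e^{\mu t}(u_1^-)_b\,dt
=Y_b(b^+)+\int_{b^+}^\sigma e^{\mu t}(u_1^+)_b\,dt
\]
against the measure $e^{-\kappa\sigma}(\rho\alpha)_b\,d\sigma+\nu_b(d\sigma)$,
and then with respect to $b$. If $O(0,\infty)$ is finite, Tonelli's theorem
gives
\begin{equation}\label{cohort}
\int\Big(\int Y_b\,d\nu_b\Big)db+O(0,\infty)=W(0)+I(0,\infty).
\end{equation}
Condition (E1) and the first part of (E3) imply $\eta u_1^-\le\Theta$ and
$\rho Q_y\le\theta$, with $\Theta$ and $\theta$ as in \eqref{theta}. Under
these conditions $O(0,\infty)$ is finite. By \eqref{cohort} and
Lemma \ref{budget}, (E2) then holds if and only if, for almost every $b$, the
measure $\nu_b$ is concentrated on
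\[
Z_b=\{t\in(b^+,b+\bar s]:\ Y_b(t)=0\}.
\]

\emph{Sufficiency.} Assume \eqref{vsign}--\eqref{vmax}, and define $\eta$ by
\eqref{rep} with
\begin{equation}\label{nu}
\nu_b=e^{-\kappa t}(k-m)_b\one_{Z_b}\,dt .
\end{equation}
This measure is positive by \eqref{vsign}. It is finite for almost every $b$
because $k-m\le k+\gamma$. The function $\G\gamma-\eta$ and its boundary trace
are given by \eqref{vcostate}. So (E1)--(E3) hold, and Theorem \ref{main} shows
that the pair is optimal.

\emph{Necessity.} Take $\gamma,\rho,\eta$ and $\pi=\G\gamma-\eta$ from
Theorem \ref{main}. The function $\eta$ is finite a.e.: where $u_1\ne0$ because
$\eta|u_1|$ is integrable, and where $u_1=0$ because there $-\pi=q$. So
\eqref{rep} holds, with $\nu_b$ concentrated on $Z_b$. It remains to prove
\eqref{nu}.

Fix $b$ outside the exceptional null sets, and put
\[
D(t)=\nu_b\big((t,b+\bar s]\big)
+\int_t^{b+\bar s}e^{-\kappa\sigma}(m-k)_b\,d\sigma .
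\]
Since $q(\bar s)=0$, we have $D=e^{-\kappa t}(-\pi-q)_b$ a.e. By (E3) and the
monotonicity of $\partial c(s,\cdot)$, almost everywhere $D>0$ implies
$Y_b'>0$, and $D<0$ implies $Y_b'<0$.

Let $t\in Z_b$. If $D(t-)>0$, then $Y_b$ would be negative just before $t$. If
$D(t)<0$, then $t<b+\bar s$, and by right continuity of $D$ the function $Y_b$
would be negative just after $t$. Hence $D(t-)\le0\le D(t)$. On the other
hand, $D(t-)-D(t)=\nu_b(\{t\})\ge0$. So $D$ vanishes on $Z_b$, and $\nu_b$ has
no atoms.

Thus $D$ is continuous and locally of bounded variation. Letting
$\e\downarrow0$ in the chain rule
\[
d\big(\e\arctan(D/\e)\big)=(1+D^2/\e^2)^{-1}dD
\]
gives $\one_{\{D=0\}}\,dD=0$. In particular $\one_{Z_b}\,dD=0$, which is
\eqref{nu}. The positivity of $\nu_b$ now gives \eqref{vsign}, the
representation \eqref{rep} gives \eqref{vcostate}, and (E3) gives
\eqref{vmax}.
\end{proof}

\end{document}
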